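# The Cost of Truncating Factored Semi-Markov Trajectories: Thresholds at the Golden Ratio and at Shape Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo prediction in a semi-Markov process can be given a worst-case running time by stopping every trajectory after $N$ transitions. For a fixed model, an $N$ logarithmic in $1/\epsilon$ loses only a fraction $\epsilon$ of the trajectories. In a factored model, where a transition resets the clocks of the dependent variables, this guarantee hides a dependence on the network. We determine how far $N$ must exceed the mean trajectory length in the worst case over all dependency graphs, for Gamma clocks of a common shape $a$ and unit scale. The bounds match up to factors depending only on $a$, for all horizons $T\ge1$ and all $\epsilon\le1/4$. For fixed $T$, the ratio has order $\log(1/\epsilon)/\log\log(1/\epsilon)$ when $a$ is below the golden ratio. From the golden ratio up to, but excluding, $a=2$, it has order $\log^{\gamma}(1/\epsilon)$ with $\gamma=(a-1)/(a(2-a))$. For $a\ge2$ it has order $1/\epsilon$, so Markov's inequality is optimal up to a constant. For $a<2$ we also give a fixed-point formula for the mean trajectory length on every graph, accurate to a constant factor.

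## 1 Introduction

Continuous-time Bayesian networks [9] describe a large stochastic system through local dependencies between its variables. Their holding times are exponential, which is often unrealistic. Hauskrecht [8] introduced a factored semi-Markov model with general holding times, using Gamma densities as the main example. Each variable has a clock, which restarts whenever the variable or one of its parents changes.

A simulated trajectory of this model can contain arbitrarily many transitions before the target time $T$. The Monte Carlo (MC) algorithm of [8] therefore stops after $N$ transitions and guesses the outcome of unfinished runs. Its analysis requires $N\ge\frac1C[\log(2/\epsilon)+T]$, where $C$ depends on the model. Two factored models are analyzed there as the extreme cases: fully independent variables and fully dependent variables. The report observes that the effects of resets can cascade in other graphs, but does not quantify them.

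We ask how far this analysis can be improved. The natural target is a truncation length close to the *mean* trajectory length, whatever the graph. Let $\Psi_a(T,\epsilon)$ be the worst ratio, over all graphs, between the least $N$ that loses at most a fraction $\epsilon$ of the trajectories and the mean length. Write $L=\ln(1/\epsilon)$ and $\varphi=(1+\sqrt5)/2$. For unit-scale Gamma clocks of shape $a$, $T\ge1$ and $\epsilon\le1/4$, we prove the following.

| Shape | Order of $\Psi_a(T,\epsilon)$ |
|---|---|
| $0<a<\varphi$ | $1+\dfrac{L/T}{\ln(e+L/T)}$ |
| $\varphi\le a<2$ | $1+L^{\gamma}/T$, where $\gamma=\dfrac{a-1}{a(2-a)}$ |
| $a\ge2$ | $1/\epsilon$ |

Below the golden ratio, no graph is worse than a single Poisson clock by more than a constant factor. Above it, no bound on the ratio that is logarithmic in $1/\epsilon$ holds for all graphs. The bad examples are obtained by joining a fully dependent block to a fully independent one. They grow as $\epsilon$ decreases, so they are consistent with the fixed-model result of [8].

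Later work on non-exponential networks has addressed learning with phase-type durations [10], clocks that restart only at a variable's own transitions [5], and the cost of simulating individual events [7]. Related point processes arise in neural modeling. These include inhibitory networks [4, 6], age-dependent Hawkes processes, for which stability and mean-field limits are known [11], and Hawkes processes with inhibition, for which there are concentration bounds with model-dependent constants [3]. We know of no earlier graph-uniform comparison of this kind for the reset model of [8]. Our general tools are standard: counting-process martingales [2], Gaussian concentration [1], and contraction in logarithmic coordinates [12].

We first define the model and its rate equations. We then prove the upper bounds, construct the matching examples, and state the consequences for MC state prediction.

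## 2 Factored Semi-Markov Processes with Gamma Clocks

Let $G$ be a directed graph, possibly with cycles, on a set $V$ of $k$ variables. Let $\Pi(v)$ consist of $v$ and its parents. We use the model of [8] with a common time density.

- **Clocks.** All clocks start at time 0. Each time a clock starts, it draws an independent Gamma duration of shape $a$ and scale 1.
- **Transitions.** When the clock of $u$ expires, $u$ changes value. The clock of every $v$ with $u\in\Pi(v)$ then restarts.

The values of the variables do not affect the transition times. Throughout, $T\ge1$, $0<\epsilon\le1/4$ and $L=\ln(1/\epsilon)$. The letters $c,C$ denote positive constants that depend only on $a$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$, and $\|\cdot\|_q$ for the $q$-th moment norm.

### 2.1 Intensities

The Gamma hazard rate $h$ satisfies $1/h(s)=\int_0^\infty(1+y/s)^{a-1}e^{-y}dy$. For $a>1$ it is increasing and at most 1. For $a=2$ it equals $s/(1+s)$.

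Let $A_v(t)$ be the time since the last start of the clock of $v$ strictly before $t$. With respect to the history $\mathcal F_t$, the transitions of $v$ have intensity

$$H_v(t)=h(A_v(t))\asymp(A_v(t)\wedge1)^{a-1}.\tag{1}$$

For $S\subseteq V$, let $n_S(t)$ and $n_S(J)$ count the transitions of $S$ in $(0,t]$ and in an interval $J$. Put $H_S=\sum_{v\in S}H_v$, $\Lambda_S(t)=\int_0^tH_S$ and $n=n_V$.

We use two facts about counting processes [2]. For predictable $w\ge0$, the compensation formula gives $E\int w\,dn_S=E\int wH_S\,dt$. For bounded predictable $w$,

$$\exp\Big(\int_0^tw\,dn_S-\int_0^t(e^w-1)H_S\,ds\Big)\quad\text{is a supermartingale.}\tag{2}$$

Take $w$ to be a constant $\theta>0$. Then $\theta n_S(T)-(e^\theta-1)\Lambda_S(T)$ exceeds $y$ with probability at most $e^{-y}$. Since $\Gamma(q+1)\le q^q$ for $q\ge1$, we obtain

$$\|n_S(T)\|_q\le\big(e^\theta\|\Lambda_S(T)\|_q+q\big)/\theta.\tag{3}$$

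All moments of $n(T)$ are finite. Indeed, at time $s$ after the latest transition, the total intensity is at most $Ck(s\wedge1)^{\min(a-1,0)}$. The times between transitions therefore dominate positive i.i.d. variables, and the Chernoff argument of [8, Theorem 2] gives $n(T)$ an exponential tail.

### 2.2 Truncation Length and Rate Equations

The optimal truncation length and its worst-case overhead are

$$N_G(T,\epsilon)=\min\{N\in\mathbb Z_{\ge0}:P(n(T)>N)\le\epsilon\},\qquad\Psi_a(T,\epsilon)=\sup_G\frac{N_G(T,\epsilon)}{E\,n(T)}.$$

For $1<a<2$ let $\gamma=(a-1)/(a(2-a))$. Note that $\gamma\ge1$ exactly when $a\ge\varphi$. Define

$$\psi_a(T,\epsilon)=\begin{cases}T+L/\ln(e+L/T),&0<a<\varphi,\\T+L^\gamma,&\varphi\le a<2,\\T/\epsilon,&a\ge2.\end{cases}$$

**Rate equations.** A clock that restarts at rate $r\ge1$ should have age about $1/r$, and hence intensity about $r^{1-a}$. This motivates the system

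$$x_v=r_v^{\,1-a},\qquad r_v=\sum_{u\in\Pi(v)}x_u.\tag{4}$$

In the coordinates $\ln x_v$, the map defined by (4) is $|1-a|$-Lipschitz in the maximum norm. For $0<a<2$ there is thus a unique positive solution. Starting from $x\equiv1$, the first iteration moves by at most $\ln k$, so $O(\log\log k)$ iterations find the solution within a factor of 2.

Since $r_v\ge x_v=r_v^{1-a}$, we have $r_v\ge1$. Put $\rho=\rho(G)=\sum_vx_v\ge1$. Independent variables give $\rho=k$, and fully dependent variables give $\rho=k^{1/a}$.

## 3 Truncation Lengths for MC State Prediction

### 3.1 Upper Bounds for Shapes Below Two

When $a>1$, a variable can be unusually active only if its parents are unusually quiet. This requires either bad luck or unusual activity among the parents' parents. The following lemma quantifies the trade-off.

**Lemma 1** *Let $1<a<2$ and $p=a-1$. Fix $v$ and an interval $J=(t_0,t_1]$ of length at most 2. Let $g_i$ be the lengths of the pieces into which the transitions of $\Pi(v)$ cut $J$, and put*

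$$\Sigma=\sum_ig_i^a,\qquad X=1+\sum_{u\in\Pi(v)}\frac{x_u}{r_v}\cdot\frac{n_{\Pi(u)}(J)}{r_u}.$$

*There is an $\mathcal F_{t_1}$-measurable $Y\ge0$, with $P(Y>y\mid\mathcal F_{t_0})\le e^{-y}$ for all $y\ge0$, such that*

$$\Sigma/x_v\le C\big(X^p+Y^pX^{p^2}\big).$$

**Proof.** Write $S=\Pi(v)$, $r=r_v$ and $z=rX^{-p}$.

*A pathwise bound on the intensity.* Let $\mathcal B\subseteq J$ be measurable. The times in $J$ at which $A_u\le s$ have measure at most $s(1+n_{\Pi(u)}(J))$. Choose $s\le1$ so that this quantity equals $|\mathcal B|/2$. By (1) and $r_u\ge1$,

$$\int_{\mathcal B}H_u\ge c|\mathcal B|^a\big(1+n_{\Pi(u)}(J)\big)^{-p}\ge c|\mathcal B|^ax_u\big(1+n_{\Pi(u)}(J)/r_u\big)^{-p}.$$

Sum over $u\in S$ and apply Jensen's inequality with weights $x_u/r$. This gives

$$\int_{\mathcal B}H_S\ge cz|\mathcal B|^a\quad\text{for every measurable }\mathcal B\subseteq J.\tag{5}$$

*A recursion for long pieces.* For $t\in J$ let $\hat A(t)=\min(A_v(t),t-t_0)$, and let

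$$F(s)=|\{t\in J:\hat A(t)>s\}|=\sum_i(g_i-s)_+.$$

Put $s_j=2^j/r$ and $d=\lceil\log_2r\rceil+1$, so that $F(s_d)=0$. For $1\le j\le d$ define

$$\zeta_j=(1-e^{-1})\int_J\mathbf 1\{\hat A>s_j\}H_S\,dt-\int_J\mathbf 1\{\hat A>s_j\}\,dn_S.$$

By (2), $E(e^{\zeta_j}\mid\mathcal F_{t_0})\le1$. Hence $Y=(\max_j\zeta_j-\ln d)_+$ has the required tail. Set $Y'=Y+\ln d$.

The last integral in $\zeta_j$ is at most the number of pieces longer than $s_j$. Each such piece contributes at least $s_{j-1}$ to $F(s_{j-1})$. Applying (5) to $\{\hat A>s_j\}$ therefore gives

$$zF(s_j)^a\le C\big(F(s_{j-1})/s_{j-1}+Y'\big).\tag{6}$$

*Solving the recursion.* Let $f(s)=\max\{(zs)^{-1/p},(Y'/z)^{1/a}\}$. We claim that $F(s_j)\le C_0f(s_j)$ for a large constant $C_0$. For $j=0$ this holds because $F\le2$ and $zs_0\le1$. If it holds for $j-1$, then (6) and $1/(zs_{j-1})\le f(s_{j-1})^p$ give

$$F(s_j)^a\le C\big(C_0f(s_{j-1})^a+f(s_j)^a\big)\le C(2^{a/p}C_0+1)f(s_j)^a\le C_0^af(s_j)^a.$$

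The last inequality holds for large $C_0$ because $a>1$. By monotonicity, and since $f\ge1$ on $(0,s_0]$, we have $F(s)\le Cf(s)$ for all $s>0$.

Now $F\le2$, and $F(s)=0$ for $s\ge\Sigma^{1/a}$. Since $p<1/p$,

$$\Sigma=ap\int_0^{\Sigma^{1/a}}s^{p-1}F(s)\,ds\le Cz^{-p}+C\Sigma^{p/a}(Y'/z)^{1/a}.$$

Young's inequality yields $\Sigma\le C(z^{-p}+(\ln d)/z+Y/z)$. Because $\Sigma\le4$, we may replace $Y/z$ by $\min(1,Y/z)\le(Y/z)^p$. Finally, multiply by $1/x_v=r^p$ and use $X\ge1$ and $r^{p-1}\ln d\le C$. ■

The term $Y^pX^{p^2}$ has total degree $p+p^2=a(a-1)$. This degree reaches 1 at the golden ratio.

**Theorem 1** *Let $0<a<2$. For every graph $G$ and every variable $v$,*

$$E\,n_v(T)\asymp x_vT,\qquad E\,n(T)\asymp\rho(G)T,\qquad N_G(T,\epsilon)\le C\rho(G)\,\psi_a(T,\epsilon).$$

**Proof.** For the upper bounds we may round $T$ up to an integer. Fix $q\ge1$ and put $K=\max_v\|\Lambda_v(T)\|_q/x_v$. By (3) with $\theta=1$, and since $r_v\ge1$,

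$$\|n_{\Pi(v)}(T)\|_q/r_v\le eK+q.\tag{7}$$

*Step 1: bounding $K$ for $1<a<2$.* Here $K$ is finite because the intensities are bounded. Apply Lemma 1 to $v$ and the intervals $J_j=((j-2)_+,j]$, $j=1,\dots,T$, obtaining $\Sigma_j,X_j,Y_j$. On $(j-1,j]$ we have $A_v\wedge1\le\hat A$, so $\int_{j-1}^jH_v\le C\Sigma_j$. Thus

$$\Lambda_v(T)/x_v\le C\sum_j\big(X_j^p+Y_j^pX_j^{p^2}\big).\tag{8}$$

Let $\bar\gamma=\max(1,\gamma)$. We claim that

$$\Big\|\sum_jX_j\Big\|_q\le T+2(eK+q),\qquad\Big\|\sum_jY_j^{\bar\gamma}\Big\|_q\le C(T+q^{\bar\gamma}).\tag{9}$$

The first bound follows from (7), since each time lies in at most two intervals.

For the second, treat even and odd $j$ separately. By the conditional tail bound, each subsequence is stochastically dominated by independent standard exponentials $\xi_j$. Write each $\xi_j$ as half the squared length of a standard Gaussian vector in $\mathbb R^2$. Then $(\sum_j\xi_j^{\bar\gamma})^{1/(2\bar\gamma)}$ is a 1-Lipschitz function of Gaussian variables, with mean at most $(CT)^{1/(2\bar\gamma)}$. Such a function exceeds its mean by $y$ with probability at most $e^{-y^2/2}$ [1, Theorem 5.6]. Its norm of order $2\bar\gamma q$ is therefore at most $(CT)^{1/(2\bar\gamma)}+C\sqrt q$, which proves (9).

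Since $\gamma=p/(1-p^2)$, Young's inequality gives, for any $\eta>0$,

$$X^p+Y^pX^{p^2}\le\eta X+C_\eta(1+Y^{\bar\gamma}).$$

Insert this in (8), use (9), and maximize over $v$. For a small enough constant $\eta$, the coefficient of $K$ on the right is at most $1/2$. Hence

$$K\le C(T+q^{\bar\gamma}).\tag{10}$$

*Step 2: a sharper bound for $a<\varphi$.* We show that, for some $\beta=\beta(a)\in[0,1)$,

$$K\le CT^{1-\beta}(T+q)^\beta.\tag{11}$$

For $1<a<\varphi$, take $\beta=p+p^2$. Each summand in (8) is at most $2(X_j+Y_j)^\beta$. By concavity, their sum is at most $2T^{1-\beta}(\sum_j(X_j+Y_j))^\beta$. Now (9) and (10), with $\bar\gamma=1$, give (11).

For $a\le1$, take $\beta=1-a$. Cut $(0,T]$ at the transitions of $\Pi(v)$ into pieces of lengths $g_i$. By (1) and concavity,

$$\Lambda_v(T)\le C\Big(T+\sum_ig_i^a\Big)\le Cx_vT^{1-\beta}\big(T+n_{\Pi(v)}(T)/r_v\big)^\beta.$$

So $K$ is finite, and (7) gives $K\le CT^{1-\beta}(T+eK+q)^\beta$. This implies $K\le C(T+q)$, and substituting back gives (11).

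*Step 3: the truncation length.* For $\varphi\le a<2$, (3) with $\theta=1$ and (10) give $\|n(T)\|_q\le C\rho(T+q^\gamma)$. For $a<\varphi$, use (11) and take $\theta=1+(1-\beta)\ln(1+q/T)$ in (3). This gives

$$\|n(T)\|_q\le C\rho\,(T+q)/\theta\le C\rho\big(T+q/\ln(e+q/T)\big).$$

By Markov's inequality, $P(n(T)>e\|n(T)\|_L)\le\epsilon$. Taking $q=L$ proves the bound on $N_G$. Taking $q=1$ in (10) or (11) gives $E\,n_v(T)\le Cx_vT$.

*Step 4: the lower bound on the mean.* Let $\bar E$ average over the process and an independent uniform time in $(0,T]$. We must show that $\bar EH_v\ge cx_v$.

For $a\ge1$, the upper bound just proved gives

$$\bar E\,\mathbf 1\{A_v\le s\}\le s\big(1+E\,n_{\Pi(v)}(T)\big)/T\le Csr_v.$$

So $A_v>c/r_v$ with probability at least $1/2$, and (1) gives the claim.

For $a<1$, put $\beta=1-a$, $\tilde A_v=A_v\wedge1$ and $K'=\max_v\bar E(r_v\tilde A_v)^a<\infty$. By compensation,

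$$\bar E\big(\tilde A_vH_{\Pi(v)}\big)=T^{-1}E\int_0^T\tilde A_v\,dn_{\Pi(v)}\le1.$$

Also $H_u\ge cx_u(r_u\tilde A_u)^{-\beta}$ by (1). Hölder's inequality and then Jensen's inequality give

$$\bar E(r_v\tilde A_v)^a\le\Big(\bar E\big(H_{\Pi(v)}/r_v\big)^{-a/\beta}\Big)^\beta\le C\Big(\sum_{u\in\Pi(v)}\frac{x_u}{r_v}\,\bar E(r_u\tilde A_u)^a\Big)^\beta.$$

Hence $K'\le C(K')^\beta$, so $K'\le C$. A last use of Jensen's inequality gives $\bar EH_v\ge cx_v(K')^{-\beta/a}\ge cx_v$. ■

**Other time models.** The proof used the time density only through the two-sided estimate in (1). Theorem 1 therefore also holds for state-dependent time models taken from a fixed finite family of finite Gamma mixtures, provided each mixture has smallest shape $a$. The constants then depend on the family.

### 3.2 Matching Lower Bounds

Let $G_{m,R}$ have a block $U$ of $m$ variables and a block $W$ of $R$ variables.

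- Each variable in $U$ depends on **all other variables**.
- Each variable in $W$ depends on **the variables in $U$ only**.

We use this graph for $a>1$, and again write $p=a-1$. Ordinarily the transitions of $U$ keep all clocks young. If $U$ pauses, the clocks of $W$ age and expire more often, and the resulting resets prolong the pause.

**Cycles.** A transition in $U$ restarts every clock, so the trajectory consists of i.i.d. cycles. To generate a cycle, run $R$ independent Gamma renewal processes, which we call the *free process*. Let $Z(t)$ count its renewals. Let $B(t)$ be the time since its latest renewal, or since 0 if there is none. Its intensity $H(t)$ is at most $Rh(t)$. The cycle ends at the time $\tau$ when $mD(t)$ reaches an independent standard exponential, where $D(t)=\int_0^th(B(s))\,ds$. Thus

$$Q_m(t):=P(\tau>t)=E\,e^{-mD(t)}.$$

Let $\nu_m(t)$ be the expected number of cycles that begin in $[0,t]$. For any nonnegative function of a cycle, its expected sum over these cycles is $\nu_m(t)$ times its mean. The function $\nu_m(t)$ is subadditive in $t$ and nondecreasing in $m$. Since $B(t)\le t$, we have $Q_m(cm^{-1/a})\ge1/2$. Consequently,

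$$\nu_m(T)\le2\nu_m(T/2),\qquad\nu_m(T)\le CTm^{1/a}.\tag{12}$$

**Theorem 2** *If $0<a<2$, then $\Psi_a(T,\epsilon)\ge c\,\psi_a(T,\epsilon)/T$.*

**Proof.** We use the fact that $P(n(T)\ge b)>\epsilon$ implies $N_G(T,\epsilon)\ge b$. For $k$ independent variables with $k\to\infty$, the law of large numbers gives $\Psi_a\ge1$. It remains to match the second term of $\psi_a$ when that term exceeds a large multiple of $T$.

*The case $a<\varphi$.* We may assume that $L/T$ is large. Take a single variable and $j=\lfloor L/(2a\ln(L/T))\rfloor$. Its $j$-th transition time is Gamma of shape $aj\in[1,L]$, so

$$P(n(T)\ge j)\ge\frac{e^{-T}T^{aj}}{\Gamma(aj+1)}\ge e^{-T-aj\ln(aj/T)}\ge e^{-T-L/2}>\epsilon.$$

Since $E\,n(T)\le CT$, the claim follows.

*The case $\varphi\le a<2$.* We may assume that $L$ is large. Take $G_{R,R}$. In (4), $x_u=\rho^{-p}$ for $u\in U$, and $x_w\le(R\rho^{-p})^{-p}$ for $w\in W$. Summing and writing $\rho=yR^{1/a}$ gives $y\le y^{-p}+y^{p^2}$. Hence $y\le C$, and Theorem 1 gives $E\,n(T)\le CTR^{1/a}$.

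For $0<s<t\le1$, the first renewal of a given free clock falls in $(t-s,t)$ with probability at least $cst^p$. So $P(B(t)>s)\le e^{-cRst^p}$, and

$$E\,D(1)\le C\int_0^1(Rt^p)^{-p}dt\le CR^{-p}.$$

For large $R$, with probability at least $1/2$ we therefore have both $D(1)\le CR^{-p}$ and $Z(1)\ge cR$. Requiring also that the first cycle survive to time 1 gives

$$P(n(T)\ge cR)\ge\tfrac12\exp(-C_1R^{1-p})$$

for a constant $C_1$. This exceeds $\epsilon$ for $R=\lfloor(L/(2C_1))^{1/(1-p)}\rfloor$. Hence $\Psi_a\ge cR^{1-1/a}/T\ge cL^\gamma/T$. ■

For $a\ge2$, a pause of arbitrarily small probability can account for a constant fraction of the mean length.

**Theorem 3** *If $a\ge2$, then $\Psi_a(T,\epsilon)\ge c/\epsilon$.*

**Proof.** It suffices to find a graph and numbers $b>0$ and $\pi$ such that

$$0<\pi\le\epsilon,\qquad P(n(T)\ge b)\ge\pi,\qquad E\,n(T)\le C\pi b.\tag{13}$$

Indeed, take $\lceil2\epsilon/\pi\rceil$ disjoint copies of that graph. The union has mean length at most $3C\epsilon b$. Its length reaches $b$ with probability at least $1-e^{-2\epsilon}>\epsilon$.

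We establish (13) for $G_{m,R}$. In what follows $T$ and $\epsilon$ are fixed and $R\to\infty$. The constants $c,C$ still depend only on $a$.

**The case $a>2$.** Choose $\eta\in(0,1)$ with $1+\eta<p(1-\eta)$, and $\delta\in(0,1/2]$ with $h(\delta)\le\epsilon e^{-T}$. Put $m_*=\lceil R^{1+\eta}\rceil$. By (12), $\nu_m(T)=o(R)$ uniformly for $m\le m_*$. Let

$$\pi_m=\nu_m(T/2)\,Q_m(T).$$

This is the probability that a cycle longer than $T$ begins in $[0,T/2]$, because there can be at most one such cycle.

*Survival beyond $\delta$.* An interval of length $R^{\eta-1}$ inside $[\delta/2,T]$ contains no free renewal with probability at most $e^{-c'R^\eta}$, where $c'=c'(a,\delta,T)>0$. Apply a union bound to a grid of such intervals. For large $R$, with probability at least $1-R^{-2}$, we have $B\le2R^{\eta-1}$ throughout $[\delta,T]$. On this event,

$$m_*(D(T)-D(\delta))\le CTR^{1+\eta-p(1-\eta)}\le\ln2.$$

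Consequently,

$$Q_m(\delta)\le2Q_m(T)+R^{-2}\qquad(1\le m\le m_*).\tag{14}$$

*Choice of $m$.* Since $Q_1(\delta)\ge e^{-1/2}$, (14) gives $\pi_1\ge Q_1(T)>1/4\ge\epsilon$ for large $R$.

Next, define $s$ by $s^a=R^{-1-\eta/2}$, and let $j=\lceil4/\eta\rceil$. The count $Z(s)$ is dominated by a Poisson variable of mean $CR^{-\eta/2}$, so $P(Z(s)\ge j)\le CR^{-2}$. If $Z(s)<j$, then $[0,s]$ contains a gap of length at least $s/j$, and $m_*D(s)\ge cR^{\eta/2}$. Hence $Q_{m_*}(T)\le CR^{-2}$ and $\pi_{m_*}\to0$.

Finally, $D(T)\le T$ implies $\pi_{m+1}\ge e^{-T}\pi_m$. Fix the first $m$ with $\pi_m\le\epsilon$. It satisfies $m\le m_*$ and

$$\epsilon e^{-T}\le\pi_m\le\epsilon.$$

*The mean.* The variables in $W$ always have intensity at most 1. Their intensity is at most $h(\delta)$ throughout $[0,T]$ unless a cycle longer than $\delta$ begins in that interval. By (12) and (14),

$$E\,n(T)\le\nu_m(T)+RT\big(h(\delta)+\nu_m(T)Q_m(\delta)\big)\le RT(5\pi_m+o(1))\le6RT\pi_m.$$

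*The tail.* The count $Z(T/2)$ is a sum of $R$ i.i.d. nonnegative variables, each of mean at least $cT$. With $b=cRT/2$, the probability that $Z(T/2)<b$ is exponentially small in $R$. The probability that this happens for the free process of any cycle beginning in $[0,T/2]$ is therefore $o(1)$. Thus $P(n(T)\ge b)\ge\pi_m-o(1)$, and (13) holds with $\pi=\pi_m/2$.

**The case $a=2$.** Take $R$ even, $m=3R/2$ and $s_0=1/20$. Write $Q=Q_m$. Let $\sigma(t)=t-B(t)$ be the time of the latest free renewal. For $\beta\ge1$, the process $\sigma(t)^\beta\mathbf 1\{\tau>t\}$ changes only by jumps, so compensation gives

$$E\big[\sigma(s_0)^\beta;\,\tau>s_0\big]=E\int_0^{\tau\wedge s_0}\Big[H\cdot(t^\beta-\sigma^\beta)-m\,h(B)\,\sigma^\beta\Big]dt.\tag{15}$$

For $t\le1$, the event $B(t)>t/20$ forces $D(t)\ge ct^2$. Hence

$$P\big(\tau>t,\ \sigma(t)<0.95t\big)\le e^{-cRt^2}.\tag{16}$$

*Long cycles are rare.* Take $\beta=5/4$. On $[0,s_0]$ we have $H\le Rt$ and $mh(B)\ge1.4RB$. So the integrand in (15) is at most $RB(1.25t^\beta-1.4\sigma^\beta)$. This is nonpositive when $\sigma\ge0.95t$, and is always at most $CRt^{\beta+1}$. By (16), the right side of (15) is at most

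$$C\int_0^\infty Rt^{\beta+1}e^{-cRt^2}dt\le CR^{-5/8}.$$

Using (16) again at $t=s_0$, we get

$$Q(s_0)\le CR^{-5/8}.\tag{17}$$

*Long cycles control the mean.* Take $\beta=2$ and put

$$I=E\int_0^{\tau\wedge s_0}H\cdot(t^2-\sigma^2)\,dt=E\,\sigma(\tau\wedge s_0)^2.$$

With probability at least $c$, the first transition of a cycle belongs to $W$ and occurs between times $R^{-1/2}$ and $2R^{-1/2}$. Hence $I\ge c/R$.

Each free clock renews by time $s_0$ with probability at most $1/800$. Except with probability $e^{-cR}$, at most $R/20$ of them do so. In that case $H\ge0.9Rt$ on $[0,s_0]$, and

$$H\cdot(t^2-\sigma^2)\ge1.8RB\sigma^2\ge\tfrac65\,m\,h(B)\,\sigma^2.$$

So (15) gives, for large $R$,

$$Q(s_0)\ge I/6-me^{-cR}\ge I/7\ge c/R.\tag{18}$$

For $t\le s_0$, (16) shows that $Q(t)\le P(\sigma(\tau\wedge s_0)\ge0.95t)+e^{-cRt^2}$. Therefore

$$\int_0^{s_0}tQ(t)\,dt\le CI+C/R\le CQ(s_0).$$

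For later times, use $H\le R$. Given the past, the free process has at most $2R$ renewals in the next unit of time with probability at least $1/2$. If so, $D$ increases by at least $1/(4(2R+1))$, by the Cauchy–Schwarz inequality. Hence $Q(t+1)\le(1-c)Q(t)$, and $\int_{s_0}^\infty Q\le CQ(s_0)$.

Together with (18), these estimates bound the expected number of transitions in a cycle by

$$1+R\int_0^\infty h(t)Q(t)\,dt\le CRQ(s_0).$$

Put $\mu=\nu_m(T/2)Q(s_0)$. By (12) and (17), $E\,n(T)\le CR\mu$ and $\mu\le CTR^{-1/8}\to0$.

*The tail.* Choose $b=cR$ so that $P(Z(s_0)<b)$ is exponentially small in $R$. Call a cycle a *burst* if $\tau>s_0$ and $Z(s_0)\ge b$. By (18), the expected number $\mu'$ of bursts beginning in $[0,T/2]$ lies in $[\mu/2,\mu]$ for large $R$.

Let $\pi$ be the probability that at least one burst begins there. Regeneration at the end of the first burst gives $\mu'\le\pi(1+\mu')$. Thus $\mu/4\le\pi\le\mu\le\epsilon$ for large $R$. Such a burst produces at least $b$ transitions by time $T/2+s_0\le T$, so (13) holds. ■

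### 3.3 Complexity of the Truncated MC Algorithm

**Theorem 4** *For unit-scale Gamma clocks of any shape $a>0$, every $T\ge1$ and every $0<\epsilon\le1/4$,*

$$\Psi_a(T,\epsilon)\asymp\psi_a(T,\epsilon)/T.$$

*The same holds if the supremum is restricted to graphs in which every dependency is mutual.*

**Proof.** The upper bound is Theorem 1 for $a<2$ and Markov's inequality for $a\ge2$. The lower bounds are Theorems 2 and 3, whose examples have only mutual dependencies. ■

**Choosing $N$.** For $a<2$, solve (4) and run the algorithm of [8] with

$$N\ge C\rho(G)\,\psi_a(T,\epsilon/2)\qquad\text{and}\qquad M\ge\frac2{\epsilon^2}\ln\frac2\delta$$

trajectories. Truncation contributes a bias of at most $\epsilon/2$. As in [8], Hoeffding's inequality bounds the sampling error by $\epsilon/2$ with probability at least $1-\delta$. This gives an additive $\epsilon\delta$ estimate on every dependency graph.

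**Necessity.** Suppose unfinished runs answer the query with a fair coin, and the query concerns a value that is never taken. The bias is then exactly $P(n(T)>N)/2$. For $\epsilon\le1/16$, any $N<N_G(T,4\epsilon)$ leaves a bias above $2\epsilon$, which no increase in $M$ removes.

**Scope.** The lower bounds concern a cap on each trajectory. They do not apply to a budget shared by all trajectories. By Markov's inequality, $M$ complete runs use more than $M\,E\,n(T)/\delta$ transitions with probability at most $\delta$.

## 4 Conclusions

For factored semi-Markov processes with a common Gamma clock, we have determined the worst-case overhead of trajectory truncation up to constants depending only on the shape. Below the golden ratio, the logarithmic guarantee of [8] extends to all dependency graphs and improves to the Poisson rate. Between the golden ratio and shape two, it must be replaced by a higher power of the logarithm, whose exponent diverges as the shape approaches two. From shape two on, which includes every non-exponential Erlang clock, the worst-case overhead has order $1/\epsilon$.

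Our examples above the golden ratio use variables with many parents. The exact overhead under a given bound on the number of parents remains open.

## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[2] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[3] M. Costa, C. Graham, L. Marsalle, and V. C. Tran. Renewal in Hawkes processes with self-excitation and inhibition. arXiv:1801.04645, 2018.

[4] M. Cottrell. Mathematical analysis of a neural network with inhibitory coupling. *Stochastic Processes and their Applications*, 40:103–126, 1992.

[5] N. Engelmann, D. Linzner, and H. Koeppl. Continuous-time Bayesian networks with clocks. In *Proceedings of the 37th International Conference on Machine Learning*, 2020. arXiv:2007.00347.

[6] B. P. I. Goncalves. An interacting neuronal network with inhibition: theoretical analysis and perfect simulation. *MathematicS In Action*, 12:3–22, 2023.

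[7] G. Großmann, L. Bortolussi, and V. Wolf. Efficient simulation of non-Markovian dynamics on complex networks. *PLoS ONE*, 15, 2020.

[8] M. Hauskrecht. Monte-Carlo approximations to continuous-time semi-Markov processes. Technical Report CS-03-02, Department of Computer Science, University of Pittsburgh.

[9] U. Nodelman, C. Shelton, and D. Koller. Continuous time Bayesian networks. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, pages 378–387, 2002.

[10] U. Nodelman, C. Shelton, and D. Koller. Expectation maximization and complex duration distributions for continuous time Bayesian networks. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1402.

[11] M. B. Raad, S. Ditlevsen, and E. Löcherbach. Stability and mean-field limits of age dependent Hawkes processes. arXiv:1806.06370, 2018.

[12] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14:438–443, 1963.
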